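# Gaussian Data Privacy Under Moment and Almost Sure Recoverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user holding an $n$-dimensional Gaussian vector must answer a linear query within a given tolerance, while keeping the vector as hard to estimate as possible. Nageswaran found the best tradeoff when both errors are mean squares, and asked what happens when recoverability is judged by a $p$-th moment and privacy by a $q$-th moment. We show that the mean-square formula stays correct up to an explicit, dimension-free additive constant precisely when $p\ge\max\{2,q\}$. In particular, meeting the tolerance with probability one costs at most the variance of one principal component. For white data we also give exact formulas at small tolerances, and a variational formula that is accurate to $o(n)$ for all finite $p$ and $q$.

## I. Introduction

A user holds a Gaussian random variable (rv) $X$ and must release an approximation $Z$ of a linear function $AX$. The querier who receives $Z$ may try to estimate all of $X$. For $X\sim\mathcal N(0,I_n)$, Nageswaran [1, Theorem 1] determined the largest minimum mean-square error (MMSE) $\pi(\rho)$ that can be imposed on the querier subject to $\mathbb E\|AX-Z\|^2\le\rho$. It is attained by attenuation followed by independent Gaussian noise, as in the scalar scheme of Wu and Verdú [2]. Section IV of [1] asks for the tradeoff when the two squares are replaced by powers $p,q\ge1$, and whether the solution keeps its structure.

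We obtain three results on this question.

1. For $p\ge\max\{2,q\}$ and any covariance, maximum privacy differs from $\pi(\rho)$ by at most an explicit constant that does not involve $n$, $A$ or $\rho$. The constant vanishes at $p=q=2$, so the theorem of [1] is a special case. For white data and $p=\infty$, the user can guarantee $\|AX-Z\|^2\le\rho$ almost surely and keep an MMSE of at least $\pi(\rho)-1$.
2. For white data and small $\rho$, we find maximum privacy exactly when $q<p$, apart from specified cases in which the least singular value is simple. We also treat $p=q>2$ when $A$ has a kernel. In general, the user must let the response depend on data that the query does not involve.
3. For white data and all finite $p,q$, a variational formula gives maximum privacy up to $o(n)$, uniformly in $A$ and $\rho$. It is achieved by attenuation with secret random gains. It also shows that the first result fails by order $n$ whenever $p<\max\{2,q\}$.

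The recoverability framework goes back to Nageswaran and Narayan [3]. Its mean-square Gaussian version is an instance of quadratic information disclosure, which Tamura [4] solved for any covariance by a semidefinite program; see also [5], [6]. Kramkov and Sîrbu [7] give a duality theory of the quadratic problem for general distributions. The case $p=q=2$ is therefore known for every covariance. These works depend on both criteria being quadratic.

Among nonquadratic criteria, Liao, Kosut, Sankar and Calmon [8] study almost sure distortion constraints, with privacy measured by information leakage. Dytso et al. [9] study minimum mean $p$-th error over a fixed Gaussian channel. From the estimator's side, [10] treats adversarial perturbations in quadratic Wasserstein balls, and [11] finds the asymptotically best linear denoiser under bounded perturbations. To our knowledge, the results below have not appeared for any $(p,q)\ne(2,2)$.

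Two ingredients of our first construction are borrowed. Martingales that move tangentially to level surfaces come from the stochastic representation of curvature flows [12], [13, Example 1.8]. Completing a martingale to a Brownian motion is also a known device; cf. e.g., [14].

Section II sets up the model and Section III contains the theorems. Section IV lists what remains open, and the lemmas are proved in the appendices.

## II. Preliminaries

Let $X\sim\mathcal N(0,\Sigma)$ take values in $\mathbb R^n$, where $\Sigma\succ0$ has largest eigenvalue $\sigma^2$. Let $A\in\mathbb R^{m\times n}$ have rank $r\ge1$ and nonzero singular values $s_1\le\dots\le s_r$. Vectors carry the Euclidean norm and matrices the operator norm.

For an rv $W\ge0$, put $[W]_\theta=(\mathbb EW^\theta)^{1/\theta}$, and let $[W]_\infty$ be its essential supremum. This quantity is nondecreasing in $\theta>0$. Throughout, $1\le p\le\infty$ and $1\le q<\infty$. A *query response* (QR) is an rv $Z$ in $\mathbb R^m$, jointly distributed with $X$, which the user samples from its conditional law given $X$.

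**Definition 1.** A QR $Z$ is a *$\rho$-QR* if $\big[\|AX-Z\|^2\big]_{p/2}\le\rho$.

**Definition 2.** The *privacy* of $Z$ is $\inf_g\big[\|X-g(Z)\|^2\big]_{q/2}$, where $g$ ranges over Borel maps.

**Definition 3.** *$\rho$-privacy*, written $\Pi_{p,q}(\rho)$, is the supremum of the privacies of all $\rho$-QRs.

This normalization keeps all quantities in units of squared distance. The quantity displayed in [1, Section IV] is $\pi_{p,q}(\rho)=\Pi_{p,q}(\rho^{2/p})^{q/2}$.

Our benchmark is
$$\pi(\rho)=\max\{\operatorname{tr}D:\ 0\preceq D\preceq\Sigma,\ \operatorname{tr}(ADA^\top)\le\rho\}.\tag{1}$$
Let $J_\lambda$ be the positive part of the symmetric matrix $\Sigma^{1/2}(I_n-\lambda A^\top A)\Sigma^{1/2}$, so that $\|J_\lambda\|\le\sigma^2$. The minimax theorem gives
$$\pi(\rho)=\inf_{\lambda>0}\{\lambda\rho+\operatorname{tr}J_\lambda\}.\tag{2}$$
For $\Sigma=I_n$ this is the formula of [1]:
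$$\pi(\rho)=n-r+\min\Big\{r,\ \min_{0\le j<r}\Big(j+\frac{\rho-s_1^2-\dots-s_j^2}{s_{j+1}^2}\Big)\Big\}.$$

We use two standard facts. First, for $\xi\sim\mathcal N(0,I_n)$ and $J\succeq0$,
$$[\xi^\top J\xi]_{q/2}\le\operatorname{tr}J+(q-2)_+\|J\|;\tag{3}$$
see Appendix A. Second, suppose that $X=\hat X+E$, where $(\hat X,E)$ and $(\hat X,-E)$ have the same law. Since $\|v+E\|^q+\|v-E\|^q\ge2\|E\|^q$ for every $v$,
$$\text{the privacy of }Z=A\hat X\text{ is at least }\big[\|E\|^2\big]_{q/2}.\tag{4}$$

## III. $\rho$-Privacy

### A. The range $p\ge\max\{2,q\}$

Put $\kappa_p=(p-2)/(p-1)$ for $2\le p<\infty$, and $\kappa_\infty=1$.

**Theorem 1.** *Let $\max\{2,q\}\le p\le\infty$. For all $n$, $\Sigma$, $A$ and $\rho\ge0$,*
$$\pi(\rho)-\sigma^2\big(\kappa_p+(2-q)_+\big)\ \le\ \Pi_{p,q}(\rho)\ \le\ \pi(\rho)+\sigma^2(q-2)_+.\tag{5}$$
*In particular, some QR satisfies $\|AX-Z\|^2\le\rho$ almost surely and $\operatorname{mmse}(X|Z)\ge\pi(\rho)-\sigma^2$.*

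*Remarks:*

(i) If a jointly Gaussian QR satisfies an almost sure constraint, then $AX-Z$ is constant. Such a QR discloses $AX$, and its MMSE is only $\pi(0)$.

(ii) The term $\kappa_p$ cannot be reduced by more than a factor of $8$. Take $\Sigma=A=I_n$, $\rho=n$ and $q=2$, and let $p'$ be conjugate to $p$. Stirling's formula gives $[\|X\|^2]_\theta=n+\theta-1+O(1/n)$. From $2\|X-Z/2\|\le\|X\|+\|X-Z\|$ and Hölder's inequality,
$$\Pi_{p,2}(n)\le\frac n2+\frac12\sqrt{n\,[\|X\|^2]_{p'/2}}=\pi(n)-\frac{\kappa_p}{8}+O(1/n).$$
The terms in $q$ are optimal within a factor of $2$. Indeed, for finite $p$ and large $\rho$ the response $Z=0$ is allowed, and then $\Pi_{p,q}(\rho)=n+(q-2)/2+O(1/n)$.

(iii) The range of exponents cannot be enlarged; see Remark (iii) after Theorem 3.

The converse and the achievability each rest on one lemma. All lemmas are proved in Appendix B.

**Lemma 1.** *Let $K\succeq0$ and $\lambda>0$ satisfy $K+\lambda A^\top A\succeq I_n$, and put $G=\lambda(K+\lambda A^\top A)^{-1}A^\top$. Then for all $x,z$,*
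$$\|x-Gz\|^2\le x^\top Kx+\lambda\|Ax-z\|^2.$$

**Lemma 2.** *Let $B\succeq0$ be $n\times n$, and let $2\le p\le\infty$. There are rvs $M,N$ in $\mathbb R^n$ such that:*

*(a) $M+N\sim\mathcal N(0,I_n)$, and $(-M,N)$ has the same law as $(M,N)$;*

*(b) $[M^\top BM]_{p/2}\le\operatorname{tr}B$;*

*(c) $[M^\top DM]_{q/2}\ge\operatorname{tr}D-(\kappa_p+(2-q)_+)\|D\|$ for every $D\succeq0$ and $q\ge1$.*

For $p=\infty$, Lemma 2 confines a Gaussian vector to an ellipsoid at a cost of one unit of total variance, while keeping the symmetry needed in (4).

*Proof of Theorem 1:* We begin with the converse. Fix $\lambda>0$ and put $K=\Sigma^{-1/2}J_\lambda\Sigma^{-1/2}$. A symmetric matrix is dominated by its positive part, so $K\succeq I_n-\lambda A^\top A$ and Lemma 1 applies. Let $\bar q=\max\{2,q\}\le p$. For any $\rho$-QR, Minkowski's inequality and (3) give
$$\big[\|X-GZ\|^2\big]_{q/2}\le[X^\top KX]_{\bar q/2}+\lambda\big[\|AX-Z\|^2\big]_{\bar q/2}\le\operatorname{tr}J_\lambda+(q-2)_+\sigma^2+\lambda\rho.$$
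The upper bound follows from (2).

For achievability, let $D$ attain (1). Apply Lemma 2 to $B=D^{1/2}A^\top AD^{1/2}$, whose trace is at most $\rho$. Take $X_0\sim\mathcal N(0,\Sigma-D)$ independent of $(M,N)$, and set
$$\hat X=X_0+D^{1/2}N,\qquad X=\hat X+D^{1/2}M,\qquad Z=A\hat X.$$
By (a), $X\sim\mathcal N(0,\Sigma)$. Since $\|AX-Z\|^2=M^\top BM$, part (b) shows that $Z$ is a $\rho$-QR. By (a) and (4), its privacy is at least $[M^\top DM]_{q/2}$. Part (c), with $\operatorname{tr}D=\pi(\rho)$ and $\|D\|\le\sigma^2$, completes the proof. ∎

### B. Exact values under high recoverability

From now on $\Sigma=I_n$. Let $Q$ be the squared norm of the projection of $X$ on $\ker A$. It is chi-square with $n-r$ degrees of freedom, and $Q=0$ if $r=n$.

For $q<p<\infty$ and $x\ge0$, let $\psi(x)$ be the largest maximizer over $u\ge0$ of
$$\frac1q(x+u^2)^{q/2}-\frac1pu^p.\tag{6}$$
The function $\psi$ is upper semicontinuous, hence Borel. For $\tau>0$ define
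$$H_\tau=\begin{cases}\tau\,\psi(Q/\tau^2),&q<p<\infty,\\ \tau\sqrt Q,&2<q=p,\end{cases}\qquad\quad\rho_\tau=s_1^2\,[H_\tau^2]_{p/2}.$$

**Theorem 2.** *(a) Let $r<n$ and $q\ne2$, and suppose that $q<p<\infty$ or $2<q=p$. There is $\tau_0>0$, depending only on $n-r$, $p$ and $q$, such that*
$$\Pi_{p,q}(\rho_\tau)=[Q+H_\tau^2]_{q/2},\qquad0<\tau\le\tau_0.$$
*These values $\rho_\tau$ cover the nonempty interval $(0,\rho_{\tau_0}]$.*

*(b) Let $q\le p$, and suppose that $r=n$, or $q=2$, or $p=\infty$. If $s_1$ has multiplicity $\ell\ge2$, then*
$$\Pi_{p,q}(\rho)=[Q+\rho/s_1^2]_{q/2},\qquad0<\rho\le(\ell-1)s_1^2.$$

*In both parts the supremum is attained.*

*Remarks:*

(i) For $p=q>2$, part (a) says that for small $\rho$,
$$\Pi_{p,p}(\rho)=2\left(\frac{\Gamma((n-r+p)/2)}{\Gamma((n-r)/2)}\right)^{2/p}+\frac{\rho}{s_1^2}.$$
For $q<p=2$ it is a water-filling formula:
$$\Pi_{2,q}(\rho)=[\max\{Q,\tau^2\}]_{q/2},\qquad\rho=s_1^2\,\mathbb E(\tau^2-Q)_+.$$

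(ii) In both cases of (i), equality in the converse below forces $\|AX-Z\|=s_1H_\tau$. Since $Q$ is independent of $AX$, no QR computed from $AX$ and private randomness is optimal. The optimal QR of [1] is of that kind, so the structure of the solution does change.

(iii) Part (b) needs $\ell\ge2$. Suppose $\ell=1$, $q=2<p$ and $\rho>0$. A QR attaining the converse would have $\|AX-Z\|^2=\rho$, equality in (8), and $GZ=\mathbb E[X|Z]$. One coordinate of $X$ would then be a function of $Z$ plus $\sqrt\rho/s_1$ times an independent fair sign. This is impossible, because a Gaussian characteristic function has no zeros.

Achievability requires an error of prescribed length whose direction the querier cannot exploit. The next two lemmas supply it. Let $\varphi$ be the standard normal density.

**Lemma 3.** *Let $\nu_\tau$, $\tau>0$, be finite measures on $(0,\infty)$. Suppose there are $c>0$ and $0<u_0<u_1$ such that, as $\tau\to0$,*

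*(H1) $\nu_\tau$ eventually dominates $\tau^c$ times Lebesgue measure on $[\tau u_0,\tau u_1]$;*

*(H2) $\mathcal E_\tau:=\int e^{h^2-1/h^2}\,\nu_\tau(dh)=o(\tau^{c+3})$.*

*Then for every small $\tau$ there is a Borel function $\alpha$ with $0\le\alpha(x,h)\le\varphi(x)$ and*
$$\int\big(\alpha(y+h,h)+\alpha(y-h,h)-\varphi(y-h)\big)\,\nu_\tau(dh)=0,\qquad y\in\mathbb R.\tag{7}$$

**Lemma 4.** *If $\ell\ge2$ and $0<h\le\sqrt{\ell-1}$, an $\mathcal N(0,I_\ell)$ rv can be written as $\hat V+E$, where $\|E\|=h$ and $(\hat V,-E)$ has the same law as $(\hat V,E)$.*

*Proof of Theorem 2:* For the converse, apply Lemma 1 with $K$ the projection on $\ker A$ and $\lambda=s_1^{-2}$. Writing $R=\|AX-Z\|/s_1$, we get
$$\|X-GZ\|^2\le Q+R^2.\tag{8}$$
In each case of (b), the constraint $[R^2]_{p/2}\le\rho/s_1^2$ immediately gives $[Q+R^2]_{q/2}\le[Q+\rho/s_1^2]_{q/2}$.

In (a), write $H=H_\tau$, so that the constraint is $\mathbb ER^p\le\mathbb EH^p$. If $q<p$, rescaling (6) gives
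$$\frac1q(Q+R^2)^{q/2}-\frac{\tau^{q-p}}pR^p\le\frac1q(Q+H^2)^{q/2}-\frac{\tau^{q-p}}pH^p.$$
Taking expectations yields $[Q+R^2]_{q/2}\le[Q+H^2]_{q/2}$. If $p=q>2$, Minkowski's inequality gives the same conclusion, because $[Q+R^2]_{q/2}\le(1+\tau^2)[Q]_{q/2}$.

For achievability, use right singular coordinates and write $X=(U,V,V')$. Here $U$ is the kernel component, $V$ consists of coordinates with singular value $s_1$, and $V'$ is the rest.

In (b), let $V$ contain all $\ell$ such coordinates. Split it by Lemma 4 with $h=\sqrt\rho/s_1$, independently of $(U,V')$. Put $\hat X=(0,\hat V,V')$ and $Z=A\hat X$. Then $\|AX-Z\|^2=\rho$, and (4) gives the required privacy.

In (a), let $V$ be a single coordinate. Put
$$\omega=H(Q+H^2)^{q/2-1},\qquad\nu_\tau(\mathcal B)=\mathbb E\big[\omega\,\mathbf 1\{H\in\mathcal B\}\big],\quad\mathcal B\subset(0,\infty).\tag{9}$$
These measures depend only on $n-r$, $p$ and $q$. Appendix C verifies (H1), (H2) and the assertion about the range of $\rho_\tau$.

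With $\alpha$ from Lemma 3, draw a sign $S$ such that $\mathbb P(S=1|X)=\alpha(V,H)/\varphi(V)$. Set
$$\hat X=(0,V-SH,V'),\qquad Z=A\hat X,\qquad E=X-\hat X=(U,SH,0).$$
Since $\|AX-Z\|=s_1H$, this is a $\rho_\tau$-QR. Also $\|E\|^2=Q+H^2>0$ almost surely. We claim the first-order optimality condition (cf. [9, Proposition 2])
$$\mathbb E\big[\|E\|^{q-2}E\,\big|\,\hat X\big]=0.\tag{10}$$
The first block of (10) vanishes by the symmetry $U\mapsto-U$. For the second block, $V'$ is independent of $(U,V,S)$, and every bounded Borel $f$ satisfies
$$\mathbb E[\omega Sf(V-SH)]=\iint\Big(\alpha(v,h)f(v-h)-\big(\varphi(v)-\alpha(v,h)\big)f(v+h)\Big)\,dv\,\nu_\tau(dh).$$
After the substitutions $y=v-h$ and $y=v+h$, this is zero by (7). The third block of $E$ is zero, so (10) holds.

By convexity, for every estimator $g$,
$$\|X-g(Z)\|^q\ge\|E\|^q+q\|E\|^{q-2}\langle E,\hat X-g(Z)\rangle.$$
Conditioning on $\hat X$ and using (10) shows that the privacy of $Z$ is at least $[Q+H^2]_{q/2}$. ∎

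### C. All finite exponents

Let $a=(a_1,\dots,a_n)$ list the singular values of $A$, padded with zeros, and put
$$d(t,y)=1-2ty+y^2.$$
A *gain pair* is an rv $(T,Y)$ with values in $[-1,1]^n\times[0,1]^n$. For nonnegative weights $w$, define
$$\mathsf D_w(T,Y)=\Big[\sum_iw_i^2\,d(T_i,Y_i)\Big]_{p/2}^{1/2},\qquad\mathsf P(T,Y)=\inf_g\Big[\sum_id\big(T_i,g_i(Y)\big)\Big]_{q/2}^{1/2},$$
and
$$\beta_{p,q}(\rho)=\sup\{\mathsf P(T,Y)^2:\ \mathsf D_a(T,Y)^2\le\rho\}.$$
The choice $g=0$ shows that $\mathsf P\le\sqrt n$.

**Theorem 3.** *Let $1\le p,q<\infty$. There is a sequence $\delta_n\to0$, depending only on $p$ and $q$, such that for every $A$ and $\rho>0$,*
$$|\Pi_{p,q}(\rho)-\beta_{p,q}(\rho)|\le n\delta_n.$$
*Privacy at least $\beta_{p,q}(\rho)-n\delta_n$ is attained by a $\rho$-QR that, in singular coordinates, has the form*
$$Z_i=a_iY_i\Big(T_iX_i+\sqrt{1-T_i^2}\,N_i\Big),\tag{11}$$
*where $X$, $N\sim\mathcal N(0,I_n)$ and the gain pair $(T,Y)$ are independent.*

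*Remarks:*

(i) The scheme of [1] is (11) with deterministic $T=Y$. When $p\le2\le q$, the additive noise can be dropped altogether. Replace each $T_i$ by a random sign with conditional mean $T_i$. Since $d$ is affine in $t$, Jensen's inequality shows that $\mathsf D_a$ does not increase and $\mathsf P$ does not decrease.

(ii) For $A=I_n$ and $\rho\le n$,
$$\beta_{1,2}(\rho)=2\sqrt{n\rho}-\rho,\qquad\text{whereas}\qquad\pi(\rho)=\rho.$$
To see this, use the averaging step in the proof of Lemma 5 to make all coordinates share one scalar pair $(T,Y)$. Put $\mu=\mathbb E[T|Y]$. Then $\mathsf P^2=n(1-\mathbb E\mu^2)$, and $\sqrt{d(t,y)}\ge1-ty$ gives $\mathsf D_a\ge\sqrt n(1-\mathbb E|\mu|)$. This proves the upper bound. Equality holds for $Y=1$ and a sign $T$ that is negative with probability $\frac12\sqrt{\rho/n}$. The user thus reports $X$ or, occasionally, $-X$.

(iii) Outside the range of Theorem 1, $\Pi_{p,q}-\pi$ can be of order $n$. Let $A$ be a projection of rank $r$, and use $(T_i,Y_i)=(0,0)$ on its kernel. On the other coordinates, use $(0,0)$ throughout with probability $\delta\in(0,1)$, and $(1,1)$ throughout otherwise. This pair is feasible at $\rho=\delta^{2/p}r$.

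- If $p<q$, take $r=n$. Then $\beta_{p,q}(\rho)\ge\delta^{2/q}n$, while $\pi(\rho)=\delta^{2/p}n$.
- If $p<2$, take $n=2r$ and $\delta$ small. Then $\beta_{p,q}(\rho)\ge r\big(1+\delta(2^{q/2}-1)\big)^{2/q}$, while $\pi(\rho)=r(1+\delta^{2/p})$.

The proof groups nearly equal singular values. For an integer $L\ge2$, let $w_i=\min\{\lfloor La_i\rfloor/L,\,L\}$. Call the level sets of $w$ *blocks*, and call $\{i:w_i=L\}$ the *top block*. There are at most $L^2+1$ blocks. If a gain pair is constant on blocks, convexity of $d(t,\cdot)$ allows $g$ in $\mathsf P$ to be taken constant on blocks too.

**Lemma 5.** *There are numbers $c_L\to0$, depending only on $p$ and $q$, with the following property. If $\mathsf D_w(T,Y)\le(1+1/L)\sqrt n$, then some gain pair $(T',Y')$ is constant on blocks, equals $(1,1)$ on the top block, and satisfies*
$$\mathsf D_a(T',Y')\le(1-1/L)\sqrt n,\qquad\mathsf P(T',Y')\ge\mathsf P(T,Y)-c_L\sqrt n.$$

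*Proof of Theorem 3:* Projecting $Z$ on the range of $A$ harms neither recoverability nor privacy. After rotating as in [1] and rescaling $A$, we may assume that $A=\operatorname{diag}(a)$, that $\rho=n$, and that $Z=A\hat X$ with $\hat X$ a function of $Z$.

Fix $L$. Below, $O(1)$ denotes a bound depending only on $L$, $p$ and $q$, and $n$ is large in terms of these three numbers. A subscript $b$ denotes restriction to a block, whose size is $n_b$. We use the standard fact that the norm of an $\mathcal N(0,I_k)$ rv, minus $\sqrt k$, has each moment bounded uniformly in $k$.

For the converse, let $Z$ be an $n$-QR and put $U_b=\sqrt{n_b}\,X_b/\|X_b\|$. Then $\|X-U\|$ is $O(1)$ in $L^p$ and in $L^q$. Write $\hat X_b=y_b\sqrt{n_b}\,e_b$, where $y_b\ge0$ and the unit vector $e_b$ are functions of $Z$. Define a gain pair, constant on blocks, by
$$T_b=\langle U_b,e_b\rangle/\sqrt{n_b},\qquad Y_b=\min\{y_b,1\}.$$
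For every real $\gamma$,
$$\|U_b-\gamma\sqrt{n_b}\,e_b\|^2=n_b\,d(T_b,\gamma).\tag{12}$$
Since $d(T_b,Y_b)\le d(T_b,y_b)$ and $w_i\le\min\{a_i,L\}$, we get $\mathsf D_w(T,Y)\le\sqrt n+O(1)$. Lemma 5 then gives
$$\mathsf P(T,Y)\le\beta_{p,q}(n)^{1/2}+c_L\sqrt n.$$
The querier can use the estimates $g_b(Y)\sqrt{n_b}\,e_b$. By (12), the square root of the privacy of $Z$ is therefore at most $\mathsf P(T,Y)+O(1)$.

For achievability, apply Lemma 5 to any pair with $\mathsf D_a\le\sqrt n$, and call the result $(T,Y)$. Take independent $\xi,\zeta\sim\mathcal N(0,I_n)$, independent of $(T,Y)$, and set
$$X_i=T_i\xi_i+\sqrt{1-T_i^2}\,\zeta_i,\qquad Z_i=a_iY_i\xi_i.$$
This is (11), with $N_i=\sqrt{1-T_i^2}\,\xi_i-T_i\zeta_i$. Given $(T,Y)$, the coordinates of $AX-Z$ are independent centered Gaussians with variances $a_i^2d(T_i,Y_i)\le4L^2$. Applying (3) conditionally, with exponent $p$, gives
$$\big[\|AX-Z\|^2\big]_{p/2}^{1/2}\le\mathsf D_a(T,Y)+O(1)\le\sqrt n.$$

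To bound privacy, allow the estimator $g$ to depend on $(Y,\xi)$. Put $e_b=\xi_b/\|\xi_b\|$, let $\zeta_b^\perp$ be the component of $\zeta_b$ orthogonal to $e_b$, and define
$$\tilde X_b=T_b\sqrt{n_b}\,e_b+\sqrt{1-T_b^2}\,\zeta_b^\perp.$$
Then $\|X-\tilde X\|$ is $O(1)$ in $L^q$. Decompose $g_b=\gamma_b\sqrt{n_b}\,e_b+g_b^\perp$, with $g_b^\perp$ orthogonal to $e_b$. The risk $\mathbb E\|\tilde X-g\|^q$ is convex in $g^\perp$, and it is even in $g^\perp$ by the symmetry $\zeta^\perp\mapsto-\zeta^\perp$. It is therefore least at $g^\perp=0$, where
$$\|\tilde X-g\|^2=\sum_b\Big(n_b(T_b-\gamma_b)^2+(1-T_b^2)\|\zeta_b^\perp\|^2\Big).$$
Replacing each $\|\zeta_b^\perp\|$ by $\sqrt{n_b}$ changes the square root of this sum by $O(1)$ in $L^q$, and turns the sum into $\sum_bn_b\,d(T_b,\gamma_b)$. Since $\xi$ is independent of $(T,Y)$, the square root of the privacy of $Z$ is at least $\mathsf P(T,Y)-O(1)$.

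The two parts give $|\Pi_{p,q}(n)^{1/2}-\beta_{p,q}(n)^{1/2}|\le c_L\sqrt n+O(1)$, uniformly in $a$. Since $\beta_{p,q}\le n$, the theorem follows on letting $n\to\infty$ and then $L\to\infty$. ∎

## IV. Discussion

The absence of $n$ from (5) has a simple explanation. The Gaussian scheme violates an almost sure constraint because one scalar, the squared length of its error, fluctuates. If the error is generated by a Brownian motion, only one direction at each instant drives that fluctuation. Disclosing the motion in that direction removes the fluctuation and gives away one unit of variance in total. When $p<\max\{2,q\}$, rare large errors can instead help the user, which is why the gains in (11) are random.

We have not obtained an exact finite-dimensional formula for every $p$, $q$ and $\rho$. The best coefficient of $\kappa_p$ in (5) lies between $1/8$ and $1$, and we have not determined the largest ranges on which Theorem 2 holds. Theorem 3 is informative only when privacy is of order $n$. It also remains to extend Theorems 2 and 3 to general covariances, and to treat non-Euclidean norms.

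## Appendix A. A Moment Calculation

Let $(M_t)_{0\le t\le1}$ be a continuous martingale in $\mathbb R^n$ with $M_0=0$ and $d\langle M\rangle_t=C_t\,dt$, where $0\preceq C_t\preceq I_n$. By the Burkholder–Davis–Gundy inequality, each moment of $\sup_t\|M_t\|$ has a bound depending only on $n$ and the order of the moment.

For $J\succeq0$ and $\varepsilon,\theta>0$, put
$$F_t=\varepsilon+M_t^\top JM_t,\qquad\Delta_t=\operatorname{tr}(JC_t)+(2\theta-2)\frac{M_t^\top JC_tJM_t}{F_t}.\tag{13}$$
The fraction lies in $[0,\|J\|]$. By Itô's formula, $y(t)=\mathbb EF_t^\theta$ is absolutely continuous and
$$(y^{1/\theta})'=y^{1/\theta-1}\,\mathbb E[F_t^{\theta-1}\Delta_t].$$
Jensen's inequality gives $\mathbb EF_t^{\theta-1}\le y^{1-1/\theta}$ for $\theta\ge1$, and the reverse for $\theta\le1$. Hence, for a constant $c\ge0$,
$$\theta\ge1,\ \ \Delta\le c\quad\Longrightarrow\quad[F_1]_\theta\le\varepsilon+c,\tag{14}$$
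$$\theta\le1,\ \ \Delta\ge c\quad\Longrightarrow\quad[F_1]_\theta\ge\varepsilon+c.\tag{15}$$
Taking $C_t=I_n$ and $\varepsilon\to0$ in (14) proves (3) for $q\ge2$. The case $q<2$ follows by monotonicity.

## Appendix B. Proofs of Lemmas 1–5

**Proof of Lemma 1:** For fixed $z$, the right side is a nonnegative quadratic in $x$. Its minimizer is $Gz$ and its Hessian is at least $2I_n$, so it is at least $\|x-Gz\|^2$. ∎

**Proof of Lemma 2:** First let $p<\infty$, and write $\kappa=\kappa_p<1$. Let $b$ be the least positive eigenvalue of $B$, with $b=1$ if $B=0$. Fix $\varepsilon>0$ and put
$$\eta=\frac{\varepsilon b}{p-1},\qquad u(x)=\frac{Bx}{\sqrt{\|Bx\|^2+\eta}},\qquad C(x)=I_n-\kappa\,u(x)u(x)^\top.$$
Both $u$ and $C^{1/2}$ are bounded and Lipschitz. Let $W$ and $W'$ be independent Brownian motions in $\mathbb R^n$ and $\mathbb R$. The system
$$dM_t=C(M_t)^{1/2}\,dW_t,\qquad dN_t=\sqrt\kappa\,u(M_t)\,dW'_t,\qquad M_0=N_0=0,$$
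has a unique strong solution. By Lévy's characterization, $M+N$ is a standard Brownian motion. Since $C$ is even and $u$ is odd, negating both $W$ and $W'$ turns $(M,N)$ into $(-M,N)$. Thus $(M_1,N_1)$ satisfies (a).

Use (13) with $J=B$ and $\theta=p/2$, and write $\mu_j=M_t^\top B^jM_t$. Then
$$\operatorname{tr}(BC_t)=\operatorname{tr}B-\frac{\kappa\mu_3}{\mu_2+\eta},\qquad M_t^\top BC_tBM_t=\frac{\mu_2\big((1-\kappa)\mu_2+\eta\big)}{\mu_2+\eta}.$$
Because $(p-2)(1-\kappa)=\kappa$ and $(p-2)\eta=\kappa\varepsilon b$,
$$\Delta_t=\operatorname{tr}B-\kappa\,\frac{(\mu_1\mu_3-\mu_2^2)+\varepsilon(\mu_3-b\mu_2)}{(\mu_2+\eta)(\mu_1+\varepsilon)}\le\operatorname{tr}B.$$
The inequality uses Cauchy–Schwarz and $B^3\succeq bB^2$. By (14), $[M_1^\top BM_1]_{p/2}\le\operatorname{tr}B+\varepsilon$.

Next use (13) with $J=D$, with $\theta=q/2\le1$, and with an arbitrary $\varepsilon'>0$ in place of $\varepsilon$. Now
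$$\Delta_t\ge\operatorname{tr}D-\kappa\|D\|-(2-q)\|D\|.$$
If the right side is negative, (c) is trivial. Otherwise (15) gives (c) for $M_1$ as $\varepsilon'\to0$. For $q>2$, (c) follows from the case $q=2$.

The pairs $(M_1,N_1)$ have moments of every order bounded uniformly in $\varepsilon$ and $p$. Along a sequence $\varepsilon\to0$ they therefore converge in law, and expectations of continuous functions of polynomial growth converge as well. The limit satisfies (a), (b) and (c).

For $p=\infty$, take a further such limit along $p\to\infty$. It satisfies (a) and (c). It also has $[M^\top BM]_\theta\le\operatorname{tr}B$ for every finite $\theta$, which gives (b). ∎

**Proof of Lemma 3:** We first solve (7) approximately, and then remove the residual. For fixed $h>0$, the functions
$$\alpha_+(x)=\sum_{j\ge0}(-1)^j\varphi(x+2jh),\qquad\alpha_-(x)=\varphi(x)-\alpha_+(-x)$$
both satisfy $\alpha_\pm(x)+\alpha_\pm(x+2h)=\varphi(x)$. Let $\alpha_0(x,h)$ equal $\alpha_+(x)$ for $x\ge0$ and $\alpha_-(x)$ for $x<0$.

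For $x\ge0$ the series has decreasing terms, so $\alpha_+(x)\ge(1-e^{-2h^2})\varphi(x)$. Also $\varphi(x)-\alpha_+(x)=\alpha_+(x+2h)$. By reflection, for all real $x$,
$$\min\{\alpha_0(x,h),\ \varphi(x)-\alpha_0(x,h)\}\ge(1-e^{-2h^2})\,\varphi(|x|+2h).\tag{16}$$

With $\alpha_0$ in place of $\alpha$, the integrand of (7) equals $\vartheta_h(y+h)\mathbf 1\{-h\le y<h\}$, where $\vartheta_h=\alpha_+-\alpha_-$. By Poisson summation,
$$\vartheta_h(x)=\sum_{j\in\mathbb Z}(-1)^j\varphi(x+2jh)=\frac1h\sum_{j\ge1,\ j\text{ odd}}e^{-\pi^2j^2/(8h^2)}\cos\frac{\pi jx}{2h}.$$
Since $\pi^2/8>6/5$,
$$|\vartheta_h|\le e^{-1/h^2}\int_0^\infty e^{-u^2/5}\,du\le2e^{-1/h^2}.$$
So the value $\eta(y)$ of the integral in (7), computed with $\alpha_0$, satisfies
$$|\eta(y)|\le2\mathcal E_\tau\,e^{-y^2}.\tag{17}$$

Choose a positive integer $j_0$ so large that $L_0:=(j_0+1)u_0<L_1:=j_0u_1$. Define
$$\gamma(x,h)=\frac1{2\tau(L_1-L_0)}\sum_{j=j_0}^{j_0+1}j\,\mathbf 1\{\tau L_0\le jh\le\tau L_1\}\sum_{i=0}^{j-1}(-1)^i\,\eta\big(x+(2i+1)h\big).$$
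This vanishes unless $h\in[\tau u_0,\tau u_1]$. In $\gamma(y+h,h)+\gamma(y-h,h)$, the inner sums telescope to $\eta(y)-(-1)^j\eta(y+2jh)$. Integrate in $h$, using $jh$ as the variable. The shifted terms for the two consecutive values of $j$ cancel, leaving
$$\int\big(\gamma(y+h,h)+\gamma(y-h,h)\big)\,dh=\eta(y).\tag{18}$$

By (H1), Lebesgue measure on $[\tau u_0,\tau u_1]$ has a density $f\le\tau^{-c}$ with respect to $\nu_\tau$. By (18), the function $\alpha(x,h)=\alpha_0(x,h)-f(h)\gamma(x,h)$ satisfies (7).

It remains to check that $0\le\alpha\le\varphi$. For small $\tau$, all shifts in $\gamma$ are at most $1$. Then (17) gives, with constants independent of $\tau$,
$$|f(h)\gamma(x,h)|\le C\tau^{-c-1}\mathcal E_\tau\,e^{-(|x|-1)_+^2}\le C'\tau^{-c-1}\mathcal E_\tau\,\varphi(|x|+1).$$
For $h\in[\tau u_0,\tau u_1]$ and small $\tau$, the right side of (16) is at least $\tau^2u_0^2\,\varphi(|x|+1)$. By (H2), this eventually exceeds the bound just displayed. ∎

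**Proof of Lemma 4:** Let $f(x)\propto x^{\ell-1}e^{-x^2/2}$ be the density of the norm of an $\mathcal N(0,I_\ell)$ rv. For $0<u<h$,
$$\log\frac{f(h+u)}{f(h-u)}\ge\frac{2(\ell-1)u}h-2hu\ge0.$$
We can thus define an exchangeable pair $(R,R')$ with both marginals $f$, as follows. For $0<u<h$, put mass $f(h-u)\,du$ on each of $(h-u,h+u)$ and $(h+u,h-u)$. Put the remaining mass on the diagonal $R=R'>h$.

Always $|R-R'|\le2h\le R+R'$. So a fixed plane contains vectors of lengths $R$ and $R'$ at distance $2h$ from each other. Apply one independent Haar orthogonal matrix to both, obtaining $V$ and $\tilde V$. Each is $\mathcal N(0,I_\ell)$. The pair is exchangeable, because its law is determined by the law of its Gram matrix. Take $\hat V=(V+\tilde V)/2$ and $E=(V-\tilde V)/2$. ∎

**Proof of Lemma 5:** First average within each block $b$. Let $\bar Y_b$ be the root mean square of the $Y_i$ on $b$. Put $v_i=Y_i/\bar Y_b$, or $v_i=1$ if $\bar Y_b=0$. Let $\bar T_b$ be the average of $T_iv_i$ on $b$. Then $|\bar T_b|\le1$, and
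$$\sum_{i\in b}d(T_i,\gamma v_i)=n_b\,d(\bar T_b,\gamma),\qquad\gamma\in\mathbb R.$$
Thus passing to $(\bar T,\bar Y)$ leaves $\mathsf D_w$ unchanged. It does not decrease $\mathsf P$, since an estimator $\gamma_b(\bar Y)$ for the new pair is matched by $\gamma_b(\bar Y)v_i$ for the old one.

Next let $S$ be the sum of $d(\bar T_i,\bar Y_i)$ over the top block. We have $S\le4n$ and $\mathbb E\sqrt S\le\mathsf D_w/L\le2\sqrt n/L$. Hence $[S]_{q/2}^{1/2}\le2L^{-1/q}\sqrt n$.

Reset the top block to $(1,1)$. This lowers $\mathsf P$ by at most $2L^{-1/q}\sqrt n$, because any estimator for the new pair can be used for the old pair with $g_i=\bar Y_i$ on the top block. Off that block $0\le a_i-w_i\le1/L$ and $d\le4$, so now $\mathsf D_a\le(1+3/L)\sqrt n$.

Finally, put $t=(L-1)/(L+3)$. Keep the pair with probability $t^p$, independently of everything else, and otherwise set every coordinate to $(1,1)$. This multiplies $\mathsf D_a$ by $t$, and $\mathsf P$ by at least $t^{p/q}$. The lemma holds with $c_L=2L^{-1/q}+1-t^{p/q}$. ∎

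## Appendix C. Verification of (H1) and (H2) for the Measures (9)

Let $k=n-r\ge1$ and $0<\tau\le1$. Constants depend only on $k$, $p$ and $q$. If $q<p$, every positive maximizer $u$ of (6) satisfies
$$(x+u^2)^{q/2-1}=u^{p-2}.\tag{19}$$
For $q<2$ this forces $u\le1$. For $2<q<p$, separating the cases $u^2\ge x$ and $u^2<x$ gives $u^2\le C(1+x^{(q-2)/(p-2)})$. In every case of Theorem 2(a), including $p=q$, there is therefore $c_1>0$ such that
$$H_\tau^2\le\delta^2(1+Q),\qquad\delta=C\tau^{c_1}.\tag{20}$$

*Condition (H2).* Take $\tau$ so small that $\delta^2\le1/8$. Then $\omega\le(1+2Q)^{(q-1)/2}$. On $\{H_\tau>0\}$, (20) and the arithmetic–geometric mean inequality give $H_\tau^{-2}\ge1/\delta-(1+Q)/4$. Hence
$$\mathcal E_\tau\le e^{-1/\delta}\,\mathbb E\big[(1+2Q)^{(q-1)/2}e^{3(1+Q)/8}\big].$$
The expectation is finite, so (H2) holds for every $c$.

*Condition (H1).* If $p=q$, then $H_\tau/\tau=\sqrt Q$ has a density bounded below on $[1,2]$, and $\omega\ge\tau$ there. This gives (H1).

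If $q<p$, the unique maximizer of (6) at $x=0$ is $1$, so $\psi(x)\to1$ as $x\to0$. For small $x$, (19) then reads $x=\chi(\psi(x))$, where
$$\chi(u)=u^{2(p-2)/(q-2)}-u^2,\qquad\chi(1)=0,\qquad\chi'(1)=\frac{2(p-q)}{q-2}\ne0.$$
Thus $\psi$ maps some interval $[x_0,2x_0]$, with $x_0>0$, diffeomorphically onto an interval $[u_0,u_1]\subset(0,\infty)$. On $[x_0,2x_0]$ the density of $Q/\tau^2$ is at least a constant times $\tau^k$, and the corresponding values of $\omega$ are at least a constant times $\tau^{q-1}$. So $\nu_\tau$ dominates a constant times $\tau^{k+q-2}$ times Lebesgue measure on $[\tau u_0,\tau u_1]$. This gives (H1) with $c=k+q$.

*The range of $\rho_\tau$.* For $q<p$,
$$\mathbb EH_\tau^p=\frac{\tau^{p+k}}{2^{k/2}\Gamma(k/2)}\int_0^\infty\psi(x)^p\,x^{k/2-1}e^{-\tau^2x/2}\,dx,$$
which is positive and continuous in $\tau$. The same is clear for $p=q$. By (20), $\rho_\tau\to0$ as $\tau\to0$. Hence the values $\rho_\tau$, $0<\tau\le\tau_0$, cover $(0,\rho_{\tau_0}]$. ∎
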